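\documentclass{elsart}

\usepackage{enumerate,amsmath,amssymb}

\newcommand{\W}{\mathrm{W}}
\newcommand{\mW}{\mathrm{mW}}
\newcommand{\SAT}{\mathrm{SAT}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\FPT}{\mathrm{FPT}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}

\begin{frontmatter}

\title{Parameterized Proof Complexity and $\W[1]$ versus $\W[2]$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give Resolution and Cutting Planes an oracle for $\W[1]$: any weighted $3$-CNF contradiction may be used without proof, any number of times, with decision trees substituted for its variables. We prove that explicit Hitting Set contradictions with parameter $k$ still need $n^{\Omega(k)}$ lines, provided the parameters of the oracle calls are bounded in terms of $k$. In particular, embedded $\W[2]$-parameterized Resolution is not fpt-bounded. We also prove that $\W[1],\W[2],\ldots,\W[\SAT],\W[\PP]$ are all distinct when they are defined by monotone Turing reductions of fpt size.
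\end{abstract}

\end{frontmatter}

\section{Introduction}

Dantchev, Martin and Szeider \cite{DMS} founded \emph{parameterized proof complexity} in order to collect evidence that $\W[2]$, or $\W[\SAT]$, is not $\FPT$. One takes formulae $\cF$ that cannot be satisfied with at most $k$ true variables, and shows for ever stronger systems that some have no refutation of size $f(k)|\cF|^{O(1)}$. Martin \cite{Martin} set up a second program, for $\W[1]$, which concerns $3$-CNFs and assignments of weight exactly $k$. He compared the two programs, and left open whether \emph{embedded $\W[2]$-parameterized Resolution} is fpt-bounded.

Both programs have produced lower bounds. For $\W[2]$, the pigeonhole principle is hard in parameterized bounded-depth Frege \cite{BGLR}. For $\W[1]$, attention has centred on formulae asserting that a graph has a $k$-clique. These are hard for tree-Resolution \cite{BGL}, regular Resolution \cite{ABRLNR} and tree-like Cutting Planes \cite{REGR}, and a preprint of Atserias \cite{Atserias} states a bound of $n^{\Omega(k)}$ for general Resolution. All such results are evidence that some class differs from $\FPT$. They do not say whether the classes differ from each other, or whether two programs were needed. Suppose that the program for $\W[1]$ fails completely, so that all its contradictions have short refutations. Does the program for $\W[2]$ fail with it?

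In this paper we show that, for Resolution and Cutting Planes, it does not. We add to these systems a \emph{$\W[1]$-rule}, which allows any weighted $3$-CNF contradiction to be invoked for free under a substitution of decision trees for its variables. The rule may be nested to any depth inside a dag-like refutation. Every contradiction of the $\W[1]$ program then has a refutation with one inference. Nevertheless, explicit positive CNFs, i.e.\ instances of Hitting Set, require $n^{\Omega(k)}$ lines as long as the invoked contradictions have parameter at most $(\log n)^{1/7}$ (Theorem~\ref{thm:main}). To our knowledge, this is the first separation of $\W[1]$ from $\W[2]$ in proof complexity. It survives the addition of pigeonhole axioms for the weight, and so answers Martin's question in a strong form (Corollary~\ref{cor:embed}). For Resolution without the new rule, that answer would also follow from the bound stated in \cite{Atserias}, which we do not use.

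What tells the two classes apart is \emph{ambiguity}. In a minimal weighted $3$-CNF contradiction, an assignment of weight $k$ falsifies only $O(k^3)$ clauses. We therefore allow every sound inference, from any number of premises, in which few premises can be false at once, and prove our lower bound for this stronger system. Bounded ambiguity has been studied, without a parameter, in the static systems of \cite{FHRSV}. Our proof follows Garg, G\"o\"os, Kamath and Sokolov \cite{GGKS} in viewing inequalities as triangles and deleting exceptional rows and columns. It also uses the passage from rectangles to nonnegative juntas \cite{GLMWZ,GPW}. Both sides of our matrix must be described by $O(k\log n)$ bits, and for this we borrow a moment argument from Raz's extractor \cite{Raz}.

We do not know how to treat the higher levels in proof complexity, but we can treat all of them in the companion model of monotone circuits. We prove that
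\[ \mW[1]\subsetneq \mW[2]\subsetneq\cdots\subsetneq\mW[\SAT]\subsetneq\mW[\PP], \]
where each class consists of what monotone circuits of fpt size can compute with oracle gates for the corresponding weighted satisfiability problem (Theorem~\ref{thm:mono}). Downey, Fellows and Regan \cite{DFR} separated certain circuit classes whose closures under fpt-reductions are the $\W[t]$. Our classes are already closed under monotone Turing reductions of any depth. The first separation in the chain is close to Jukna's bounds for gates with short minterms \cite{Jukna}, and the novelty lies in the others. We use Razborov's method of approximations \cite{Razborov}, in the probabilistic form of \cite{RossmanClique}, on a relative of Andreev's function \cite{Andreev}, together with random projections in the style of \cite{HRST}. Neither of our theorems rules out arbitrary fpt-reductions.

After the preliminaries, Section~\ref{sec:proofs} deals with the $\W[1]$-rule, giving lower bounds, upper bounds and the embedded systems in turn. Section~\ref{sec:mono} deals with monotone reductions.

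\section{Preliminaries}

We refer to \cite{FG} for parameterized complexity. Let $[n]:=\{1,\ldots,n\}$. For a CNF $\cF$, the pair $(\cF,k)$ is a \emph{parameterized contradiction} if no assignment of weight $\leq k$ satisfies $\cF$, and a \emph{weighted contradiction} if none of weight exactly $k$ does. The former make a co-$\W[2]$-complete language. The latter, for $3$-CNFs, make a co-$\W[1]$-complete language.

Refutations are taken relative to a set of \emph{admissible} assignments. By default these are the assignments of weight $\leq k$ for a parameterized contradiction, and those of weight $k$ for a weighted one. A refutation is a sequence of lines ending in the empty clause. Each line is a clause of $\cF$, or is true on all admissible assignments, or is inferred from earlier lines. In \emph{Resolution} the lines are clauses and the rules are resolution and weakening. In \emph{Cutting Planes}, which we take in its strong semantic form, the lines are linear inequalities with arbitrary real coefficients, and every inference from two premises that is sound on admissible assignments is allowed. Clauses are read as inequalities in the usual way. The parameterized Resolution systems of \cite{DMS,Martin} are special cases.

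A \emph{definition} is a list of terms (conjunctions of literals), each labelled $0$ or $1$, such that every admissible assignment satisfies exactly one of them. The label of that term is the value of the definition. The branches of a decision tree are an example. Suppose $\sigma$ gives a definition for each variable of a $3$-CNF $\cG$. We obtain $\cG[\sigma]$ by replacing each clause of $\cG$ with all the clauses $\neg(\tau_1\wedge\tau_2\wedge\tau_3)$, where $\tau_i$ is a term in the definition of its $i$th variable whose label makes its $i$th literal false. Shorter clauses are treated likewise.

The \emph{$\W[1]$-rule with parameter $k'$} infers a clause $C$ from the clauses $C\vee D$, $D\in\cG[\sigma]$, whenever
\begin{enumerate}[(a)]
\item $(\cG,k')$ is a weighted $3$-CNF contradiction, and
\item each admissible assignment falsifying $C$ gives the value $1$ to exactly $k'$ of the definitions.
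\end{enumerate}
No proof of these conditions is asked for. A system with this rule is \emph{fpt-bounded} on a language if, for some function $f$ and constant $c$, each $(\cF,k)$ in the language has a refutation with at most $f(k)|\cF|^c$ lines in which all parameters are at most $f(k)$.

An inference of a line $L$ from any number of premises has \emph{ambiguity at most $h$} if every admissible assignment that falsifies $L$ falsifies at least one and at most $h$ of the premises. The ordinary rules have ambiguity at most $2$. Note that shrinking the set of admissible assignments preserves all refutations.

Both of our constructions use the following notation. Fix $\ell\geq1$ and put $k:=24\ell$. Let $\mathbb F$ be the field with $q_0=2^e$ elements, let $\Sigma:=\mathbb F^k$ and let $q:=|\Sigma|=q_0^k$. All asymptotics are for $e\to\infty$ with $\ell$ fixed, and inequalities are asserted for large $e$. Let $\mathcal P$ be the set of the $q$ polynomials of degree $<k$ over $\mathbb F$, and let $\cX:=\mathcal P^k$. Given $m\leq q_0$, we identify $[m]$ with a subset of $\mathbb F$ and view $x\in\cX$ as the map
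\[ x:[m]\to\Sigma,\qquad x(a):=(x_1(a),\ldots,x_k(a)). \]
A \emph{pattern} is a partial map $\alpha$ from $[m]$ to $\Sigma$. By interpolation,
\begin{equation}
\Pr_{x\in\cX}[x\supseteq\alpha]=q^{-|\alpha|}\qquad\mbox{if }|\alpha|\leq k,
\label{eq:indep}
\end{equation}
and distinct members of $\cX$ agree in fewer than $k$ places.

\subsection{Known Results}

Section~\ref{sec:proofs} needs two classical results. The \emph{bias} of a random bit $b$ is $|\mathbb E(-1)^b|$.

\begin{thm}[Alon, Goldreich, H\aa stad and Peralta \cite{AGHP}]
\label{thm:aghp}
For every $N$ and every power of two $Q$, there is an explicit list of $Q^2$ strings in $\{0,1\}^N$ on which every nonempty parity has bias at most $N/Q$.
\end{thm}

\begin{thm}[Bollob\'as \cite{Bollobas}]
\label{thm:boll}
Suppose $|A_i|\leq a$ and $|B_i|\leq b$ for $i\in[s]$, and $A_i\cap B_j=\emptyset$ precisely when $i=j$. Then $s\leq\binom{a+b}{a}$.
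\end{thm}

Section~\ref{sec:mono} needs three more. A \emph{sunflower} is a family of sets any two of which have the same intersection, its \emph{kernel}.

\begin{thm}[Erd\H os and Rado \cite{ER}]
\label{thm:er}
A family of more than $j!L^j$ sets of size $j$ contains a sunflower with $L$ members.
\end{thm}

\begin{thm}[Riordan and Warnke \cite{RW}]
\label{thm:rw}
Let $U_1,\ldots,U_s$ be increasing events in independent bits. Let $\lambda:=\sum_i\Pr[U_i]$, and let $\Delta$ be the sum of $\Pr[U_i\cap U_j]$ over ordered pairs $i\neq j$ with $U_i,U_j$ dependent. Then the probability that no $U_i$ holds is at most $\exp(-\lambda^2/(2\lambda+2\Delta))$.
\end{thm}

\begin{thm}[Rossman \cite{RossmanNC}]
\label{thm:ross}
There are $\epsilon>0$ and functions $\xi_r:\{0,1\}^r\to\{0,1\}$ with monotone circuits of polynomial size, such that any sequence of monotone formulae of polynomial size agrees with $\xi_r$ on at most a fraction $\frac12+r^{-\epsilon}$ of the inputs, for large $r$.
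\end{thm}

\section{Properties of the $\W[1]$-rule}
\label{sec:proofs}

\subsection{Lower bounds}

Our contradictions conceal a small pigeonhole principle. Let $p=2^d$ be the largest power of two not exceeding $(\log q)^{2/3}$. The set of \emph{holes} is $V:=\mathbb F_2^d$, and there are $m:=p+1$ \emph{pigeons}. Note that $p^m=q^{o(1)}$.

A \emph{table} is a map $[m]\times\Sigma\to V$, and so consists of $mqd\leq q^2$ bits. Theorem~\ref{thm:aghp} with $Q=q^3$ gives a list $\mathcal T$ of $q^6$ tables with bias at most $1/q$. Let $\cY:=\mathcal T^k$, and for $y\in\cY$ let $g_y:=y_1+\cdots+y_k$. Biases multiply, so every nonempty parity of the bits of $g_y$ has bias at most $q^{-k}$ for uniform $y$. A pair $(x,y)\in\cX\times\cY$ sends pigeon $a$ to the hole
\[ z_a(x,y):=g_y(a,x(a)). \]

The CNF $\HS_{n,k}$ has $n:=k(q+q^6)$ variables in $2k$ blocks. Each of the first $k$ blocks is a copy of $\mathcal P$, and each of the others is a copy of $\mathcal T$. For each block there is a \emph{block clause}, the disjunction of its variables. For all pigeons $a<a'$, all $u,u'\in\Sigma$, and all $v,v'\in V^k$ with $\sum_iv_i=\sum_iv'_i$, there is a \emph{collision clause}. It is the disjunction, over $i\in[k]$, of
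\begin{itemize}
\item the variables $P$ of block $i$ with $(P(a),P(a'))\neq(u_i,u'_i)$, and
\item the variables $g$ of block $k+i$ with $(g(a,u),g(a',u'))\neq(v_i,v'_i)$.
\end{itemize}
There are $q^{2+o(1)}\leq n$ clauses, all of them positive.

An assignment of weight $\leq2k$ that satisfies the block clauses picks one variable from each block. We call it a \emph{transversal} and identify it with a pair $(x,y)$. It falsifies exactly one collision clause for each pair $a<a'$ with $z_a=z_{a'}$, and no others. As $m>p$, it follows that $(\HS_{n,k},2k)$ is a parameterized contradiction.

\begin{thm}
\label{thm:amb}
Let $k$ be a fixed multiple of $24$ and let $e$ be large. Extend Cutting Planes by all inferences of ambiguity at most $\sqrt{\log n}$. Then every refutation of $\HS_{n,k}$ has more than $n^{k/168}$ lines, even if only transversals are admissible.
\end{thm}

We need four lemmas. Members of $\cX$ are \emph{rows}, members of $\cY$ are \emph{columns}, and densities are taken in $\cX$ or $\cY$. A nonempty $X\subseteq\cX$ is \emph{spread over} a pattern $\alpha$ if all its members contain $\alpha$ and, for each $a\notin\dom\alpha$ and $u\in\Sigma$, at most a fraction $q^{-1/2}$ of them have $x(a)=u$.

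\begin{lem}
\label{lem:spread}
Let $w\leq k$ be an integer and let $X$ have density greater than $q^{-w/2}$. Then for some $\alpha$ with $|\alpha|<w$, the set $\{x\in X:x\supseteq\alpha\}$ is spread over $\alpha$ and has density greater than $q^{-w}$.
\end{lem}
\begin{pf}
Start with the empty pattern, and extend it by any pair $(a,u)$ that violates spreadness. After $j$ steps the density exceeds $q^{-(w+j)/2}$. By (\ref{eq:indep}) this is impossible for $j=w$.
\qed\end{pf}

\begin{lem}
\label{lem:unif}
Let $X$ be spread over $\alpha$ and let $Y$ have density at least $q^{-12\ell}$. For $(x,y)$ uniform in $X\times Y$, the tuple $(z_a)_{a\notin\dom\alpha}$ takes each value with probability $(1\pm o(1))p^{|\alpha|-m}$.
\end{lem}
\begin{pf}
Let $\chi$ be a nontrivial character of $V^{[m]\setminus\dom\alpha}$, say nontrivial at pigeon $a$. Put $s(y):=\mathbb E_{x\in X}\,\chi(z(x,y))$. Then $\mathbb E_{y\in\cY}\,s(y)^{4k}$ is the average, over independent $x^1,\ldots,x^{4k}\in X$, of
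\[ \mathbb E_{y\in\cY}\prod_{i=1}^{4k}\chi(z(x^i,y)). \]
If some value occurs exactly once among the $x^i(a)$, the product is given by a nonempty parity of bits of $g_y$, and the expectation is at most $q^{-k}$ in absolute value. Otherwise at least $2k$ of the $x^i(a)$ repeat an earlier one, which has probability at most $2^{4k}(4kq^{-1/2})^{2k}=O(q^{-k})$. So $\mathbb E_{y\in\cY}\,s(y)^{4k}=O(q^{-k})$.

Since $Y$ has density at least $q^{-k/2}$, we get $\mathbb E_{y\in Y}\,s(y)^{4k}=O(q^{-k/2})$, and by convexity $|\mathbb E_{y\in Y}\,s(y)|=O(q^{-1/8})$. There are only $q^{o(1)}$ characters, so Fourier inversion gives the result.
\qed\end{pf}

\begin{lem}
\label{lem:php}
Let $\zeta_0$ be an injective partial map from pigeons to holes with $|\zeta_0|\leq k$. For $z\in V^m$ let $J(z):=\sum_{\zeta\subseteq z}c_\zeta$, where $c_\zeta\geq0$ and $\zeta$ ranges over non-injective partial maps with $\zeta\supseteq\zeta_0$ and $|\zeta|\leq k$. Then
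\[ \max_{z\supseteq\zeta_0}J(z)\ \geq\ \frac p3\,\min_{z\supseteq\zeta_0}J(z). \]
\end{lem}
\begin{pf}
Let $p':=p-|\zeta_0|$. Extend $\zeta_0$ by sending the other $p'+1$ pigeons to the $p'$ unused holes, either by a uniform map or by a uniform surjection. Consider a $\zeta$ in the sum that has positive probability in the second experiment, and let $j:=|\zeta|-|\zeta_0|$. Its $j$ new pigeons occupy exactly $j-1$ unused holes, so that probability is
\[ \frac{(p'+1-j)!}{\binom{p'+1}{2}\,p'!}=(2+o(1))\,(p')^{-j-1}. \]
In the first experiment its probability is $(p')^{-j}$. Hence the mean of $J$ in the first experiment is at least $p/3$ times its mean in the second.
\qed\end{pf}

For $T\subseteq\cX\times\cY$ write $T(x):=\{y:(x,y)\in T\}$. We call $T$ a \emph{triangle} if all the $T(x)$ are initial segments of one linear order of the columns. We call $T$ \emph{explained} if each row $x$ has a set $I(x)$ of at most $4\ell$ pigeons such that, for every $y\in T(x)$, the map $z(x,y)$ is not injective on $I(x)$. Both properties survive intersection with a rectangle.

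\begin{lem}
\label{lem:cover}
Let $X$ be spread over $\alpha$, where $|\alpha|\leq4\ell$. Let $X$ and $Y$ have densities at least $q^{-4\ell}$ and $q^{-8\ell}$. Suppose that, throughout $X\times Y$, the restriction of $z$ to $\dom\alpha$ is a fixed injective map $\zeta_0$. Then $X\times Y$ is not the union of at most $q^\ell$ explained triangles that cover each point at most $p/4$ times.
\end{lem}
\begin{pf}
Suppose it is. We cut each triangle $T$ into disjoint pieces, discarding a few points. Losses are measured as fractions of $X\times Y$.

First group the rows according to $I(x)$ and $\lfloor q^{2\ell}|T(x)|/|Y|\rfloor$. Within a group, shrink every $T(x)$ to the smallest of them. This loses at most $q^{-2\ell}$ per triangle, and leaves at most $q^{3\ell+o(1)}$ rectangles in all. Each has a single set $I$ explaining all its rows.

Next take one of these rectangles, $X'\times Y'$. Using Lemma~\ref{lem:spread} with $w=16\ell$, repeatedly remove from $X'$ a set $X''$ that is spread over a pattern $\beta$ with $|\beta|<16\ell$. Necessarily $\beta\supseteq\alpha$. Discard the remaining rows once their density is at most $q^{-8\ell}$. For each $X''$, split $Y'$ according to the map $\zeta:a\mapsto g_y(a,\beta(a))$ on $\dom\beta$, and discard the parts of density less than $q^{-12\ell}$. These steps lose at most $q^{-4\ell+o(1)}$ per rectangle. So the total loss, counted with multiplicity, is at most $q^{-\ell+o(1)}$.

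Each surviving piece $X''\times Y''$ has a label $\zeta\supseteq\zeta_0$, which is contained in $z$ throughout the piece. By Lemma~\ref{lem:unif}, each $z\supseteq\zeta$ occurs on a fraction $(1\pm o(1))p^{|\zeta|-m}$ of the piece. The label cannot be injective. If it were, then since $|I|+|\zeta|\leq20\ell\leq p$, some $z\supseteq\zeta$ would be injective on $I$, and this $z$ would occur in the piece.

Let $c_\zeta$ be $p^{|\zeta|-|\zeta_0|}$ times the total size of the pieces labelled $\zeta$, divided by $|X\times Y|$, and define $J$ as in Lemma~\ref{lem:php}. Fix $z\supseteq\zeta_0$. By Lemma~\ref{lem:unif} again, the points where $z$ occurs form a fraction $(1\pm o(1))p^{|\zeta_0|-m}$ of $X\times Y$. The average number of pieces containing such a point is therefore $(1\pm o(1))J(z)$. This average is at most $p/4$. It is also at least $1-o(1)$, because every point was covered and the loss is $o(p^{-m})$. This contradicts Lemma~\ref{lem:php}.
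\qed\end{pf}

\begin{pf*}{Proof of Theorem~\ref{thm:amb}.}
We have $n^{k/168}\leq q^\ell$ and $2\leq\sqrt{\log n}\leq p/4$. Suppose that a refutation has at most $q^\ell$ lines. On transversals a line reads $\varphi(x)+\psi(y)\geq0$, so the transversals that falsify it form a triangle.

We go through the lines in order, killing some rows and columns. We maintain that the triangle of every line treated so far is explained once it is restricted to the live rows and columns. Nothing need be done for an axiom. Its triangle is empty unless it is a collision clause, and then it is explained by $\{a,a'\}$.

Consider an inferred line, with triangle $T$. Call a column $y$ \emph{clean} for a pattern $\alpha$ if the holes $g_y(a,\alpha(a))$, $a\in\dom\alpha$, are distinct. For each $\alpha$ with $|\alpha|\leq4\ell$, let $Y_\alpha$ consist of the first $q^{-7\ell}|\cY|$ live columns that are clean for $\alpha$, in the order belonging to $T$. If there are fewer, take them all. Now kill the union of the $Y_\alpha$, which has density at most $(mq+1)^{4\ell}q^{-7\ell}\leq q^{-2\ell}$.

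Call a live row $x$ \emph{bad} if, for every $\alpha\subseteq x$ with $|\alpha|\leq4\ell$, the set $T(x)$ still has a live column that is clean for $\alpha$. Kill the bad rows. The live part of $T$ is now explained.

We claim that the bad rows had density at most $q^{-2\ell}$. If not, Lemma~\ref{lem:spread} gives a set $X$ of bad rows, of density at least $q^{-4\ell}$, that is spread over some $\alpha$ with $|\alpha|<4\ell$. For $x\in X$, the clean column in $T(x)$ that survived comes after all of $Y_\alpha$. Hence $Y_\alpha$ has its full density $q^{-7\ell}$, and $X\times Y_\alpha\subseteq T$. Split $Y_\alpha$ according to the injective map $a\mapsto g_y(a,\alpha(a))$, and let $Y$ be the largest part. It has density at least $q^{-8\ell}$. All of $X\times Y$ was live before this step, so the triangles of the premises meet it in explained triangles. These cover each of its points at least once and at most $p/4$ times, contrary to Lemma~\ref{lem:cover}.

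At the end we have killed at most a fraction $q^{-\ell}$ of the rows and of the columns. The last triangle is $\cX\times\cY$. So there are a row $x$ and a set of at most $4\ell$ pigeons among which $z(x,y)$ has a collision for almost every $y$. But for fixed $x$ and $a\neq a'$, the bound on the bias gives $\Pr_y[z_a=z_{a'}]\leq1/p+q^{-k}=o(1)$. This is a contradiction.
\qed\end{pf*}

\subsection{Upper bounds}

Bounded ambiguity is enough for all the contradictions of the $\W[1]$ program, and for their substitution instances.

\begin{lem}
\label{lem:few}
Each application of the $\W[1]$-rule with parameter $k'$ becomes an inference of ambiguity at most $4(k'+1)^3$ when suitable premises are dropped.
\end{lem}
\begin{pf}
Keeping the set of variables, delete clauses from $\cG$ until $(\cG,k')$ is a minimal weighted contradiction. Each remaining clause is then the only one falsified by some assignment of weight $k'$.

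Consider the clauses whose set of negated variables is a given set $N$. For the $i$th of them, let $A_i$ be its set of unnegated variables, and let $B_i\supseteq N$ be the set of true variables in an assignment of weight $k'$ that falsifies it alone. Then $A_i\cap B_j=\emptyset$ precisely when $i=j$. By Theorem~\ref{thm:boll} there are at most $(k'+1)^{3-|N|}$ such clauses. An assignment can falsify them only if it makes all of $N$ true. Summing over $|N|\leq3$, an assignment of weight $k'$ falsifies at most $4(k'+1)^3$ clauses of $\cG$.

An admissible assignment that falsifies the conclusion $C$ induces, through $\sigma$, an assignment of weight $k'$. It falsifies exactly one clause of $\cG[\sigma]$ for each clause of $\cG$ that the induced assignment falsifies, and no others.
\qed\end{pf}

\begin{thm}
\label{thm:main}
With the $\W[1]$-rule, Resolution and Cutting Planes are fpt-bounded on weighted $3$-CNF contradictions, but not on parameterized CNF contradictions. Indeed, for a fixed multiple $k$ of $24$ and large $e$, every refutation of $(\HS_{n,k},2k)$ whose parameters are at most $(\log n)^{1/7}$ has more than $n^{k/168}$ lines.
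\end{thm}
\begin{pf}
For the upper bound apply the rule once, with $C$ empty and each variable defined as itself. For the lower bound combine Lemma~\ref{lem:few} with Theorem~\ref{thm:amb}. Since $|\HS_{n,k}|\leq n^3$, no bound $f(2k)|\HS_{n,k}|^c$ can hold once $k>504c$.
\qed\end{pf}

Theorem~\ref{thm:amb} is close to optimal in two respects. Branching on the block clauses, and then on one collision clause, gives a tree-Resolution refutation with $n^{O(k)}$ lines. Also, a transversal falsifies at most $\binom m2\leq\log^2n$ clauses, so on transversals a single inference of ambiguity $\log^2n$ is a refutation.

\subsection{Embedding into Resolution}

In the embedded systems of \cite{DMS,Martin} the weight is expressed by clauses in new variables. For weight at most $K$ one takes variables $r_{v,j}$, where $v$ is an old variable and $j\in[K]$, with the clauses
\[ \neg v\vee\bigvee_{j\in[K]}r_{v,j}\qquad\mbox{and}\qquad\neg v\vee\neg r_{v,j}\vee\neg r_{v',j}\quad(v\neq v'). \]
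Ordinary Resolution from $\cF$ and these clauses is \emph{embedded $\W[2]$-parameterized Resolution}. For weight exactly $K$ one also maps the false variables injectively into $[n-K]$, using variables $s_{v,j}$. The $\W[1]$-rule makes sense here too, with the models of the added clauses as the admissible assignments.

\begin{cor}
\label{cor:embed}
Embedded $\W[2]$-parameterized Resolution is not fpt-bounded. This remains true if we add the clauses for exact weight, Cutting Planes and the $\W[1]$-rule.
\end{cor}
\begin{pf}
Take $(\HS_{n,k},2k)$ and extend each transversal as follows. Let $r_{v,j}$ be true when $v$ is the true variable of block $j$. For each block, reserve one element of $[n-2k]$ fewer than the block has variables, and let the $s_{v,j}$ map its false variables to these elements in order. All added clauses are satisfied, and each new variable depends on one block only. So lines still define triangles, and the proofs of Theorems~\ref{thm:amb} and~\ref{thm:main} apply unchanged.
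\qed\end{pf}

The same argument allows any new variables that depend on $x$ alone or on $y$ alone. With these every rectangle is a term. Thus the lower bound also holds when the definitions in the $\W[1]$-rule are arbitrary deterministic communication protocols between a player holding $x$ and a player holding $y$.

\section{Properties of monotone reductions}
\label{sec:mono}

We first describe oracle gates for weighted satisfiability. A gate has input bits and a set of internal variables. A \emph{leaf} is a Boolean function of one internal variable and one input bit that is monotone in the input bit. A \emph{$\W[1]$-gate} is given by a conjunction of disjunctions of three leaves. For $t\geq2$, a \emph{$\W[t]$-gate} is given by a formula with $t$ alternating layers of unbounded $\wedge$ and $\vee$ above its leaves, with $\wedge$ on top. For $\W[\SAT]$- and $\W[\PP]$-gates we allow any formula, respectively any circuit, over $\wedge$ and $\vee$.

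Fixing the input turns each leaf into a literal or a constant. The gate has a \emph{parameter} $k'$, and outputs $1$ if the resulting formula or circuit has a satisfying assignment of weight $k'$. Its size counts connectives, leaves and internal variables. For example, Clique and Dominating Set, as functions of the adjacency matrix, are a $\W[1]$-gate and a $\W[2]$-gate.

For $t\in\{1,2,\ldots,\SAT,\PP\}$, a family $(f_{N,k})$ of functions of $N$ bits is in $\mW[t]$ if, for some function $g$ and constant $c$, each $f_{N,k}$ has a circuit of total size at most $g(k)N^c$, made of constants, binary $\wedge$ and $\vee$, and $\W[t]$-gates with parameters at most $g(k)$. There is no condition of depth or uniformity.

\begin{thm}
\label{thm:mono}
$\mW[1]\subsetneq\mW[2]\subsetneq\cdots\subsetneq\mW[\SAT]\subsetneq\mW[\PP]$. Moreover, Dominating Set is not in $\mW[1]$.
\end{thm}

\subsection{Lower bounds}

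Let $H$ be a monotone function of $m\leq q_0$ bits. Let $\mu$ be a product distribution on $\{0,1\}^m$ in which each bit takes each value with probability at least $\theta$. We call $(H,\mu)$ \emph{suitable} if $\theta\geq q_0^{-1/3}$ and $\mu(H)\leq q^{-k-1}$, where $\mu(H)$ is the probability that $H=1$. Define
\[ F_H(E):=\bigvee_{x\in\cX}H\bigl(E(1,x(1)),\ldots,E(m,x(m))\bigr),\qquad E\in\{0,1\}^{[m]\times\Sigma}. \]
We shall show that a small circuit for $F_H$, however deep, yields an approximation to $H$ in which the gates are not nested at all.

Fix a suitable pair, put $w:=10\ell$, and note that $\theta^{-w}\leq q^{1/7}$. We identify inputs, and monotone terms, with subsets of $[m]\times\Sigma$. Let $B$ be a random input with independent bits, $B(a,u)$ being distributed as bit $a$ of $\mu$. Then $\Pr[F_H(B)=1]\leq1/q$. For $x\in\cX$ and $z\in\{0,1\}^m$, let $E_{x,z}:=\{(a,x(a)):z_a=1\}$. Then $F_H(E_{x,z})\geq H(z)$.

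\begin{lem}
\label{lem:approx}
For each monotone function $G$ of $E$ there is a monotone DNF $A$ of width at most $w$ such that:
\begin{enumerate}[(i)]
\item $\Pr[A(B)>G(B)]\leq q^{-w}$;
\item $\Pr[G(E_{x,z})>A(E_{x,z})]\leq q^{-w/2}$, for uniform $x$ and independent $z\sim\mu$;
\item for all but a fraction $q^{-w/2}$ of the $x$, the function $z\mapsto A(E_{x,z})$ depends on at most $w$ bits.
\end{enumerate}
\end{lem}
\begin{pf}
Let $\delta:=q^{-3w}$ and start with $A=0$. While some set $\tau$ of size at most $w$ is not yet a term and has $\Pr[(G\vee A)(B\cup\tau)=0]\leq\delta$, add it as a term.

(i) If $A(B)>G(B)$, let $\tau$ be the first term added that lies in $B$. Just before it was added we had $(G\vee A)(B\cup\tau)=0$. There are at most $q^{2w}$ terms, so the probability is at most $q^{2w}\delta$.

(ii) Suppose that this event $\mathcal E$ has probability greater than $q^{-w/2}$. Choose a pattern $\alpha$ and $\zeta\in\{0,1\}^{\dom\alpha}$, with $|\alpha|\leq k$ as large as possible, such that
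\[ \Pr[\mathcal E,\ x\supseteq\alpha,\ z\supseteq\zeta]>q^{-(w+|\alpha|)/2}. \]
By (\ref{eq:indep}), $|\alpha|<w$. For $x\supseteq\alpha$ let $\pi_x:=\Pr_z[(x,z)\in\mathcal E\mid z\supseteq\zeta]$, and let $\lambda:=\sum_x\pi_x$. Then $\lambda\geq q^{k-w}$. If $\alpha'$ extends $\alpha$ in $j\geq1$ places and $|\alpha'|\leq k$, then maximality gives
\begin{equation}
\sum_{x\supseteq\alpha'}\pi_x\leq(2q^{-1/2})^j\lambda.
\label{eq:max}
\end{equation}

Let $\tau:=\{(a,\alpha(a)):\zeta_a=1\}$. For $x\supseteq\alpha$, consider the event that $G(E_{x,z})=1$, where $z$ extends $\zeta$ by $z_a:=B(a,x(a))$. It is increasing in $B$, has probability at least $\pi_x$, and implies $G(B\cup\tau)=1$. Intersect it with a fresh independent coin to get an increasing event $U_x$ of probability exactly $\pi_x$.

Suppose $x\neq x'$ agree in $j$ places outside $\dom\alpha$, so that $|\alpha|+j<k$. Then $U_x$ and $U_{x'}$ share $j$ bits. They are independent if $j=0$, and conditioning on the shared bits shows that $\Pr[U_x\cap U_{x'}]\leq\theta^{-j}\pi_x\pi_{x'}$. By (\ref{eq:max}), the quantity $\Delta$ of Theorem~\ref{thm:rw} satisfies
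\[ \Delta\leq\lambda^2\sum_{j\geq1}\bigl(2m\theta^{-1}q^{-1/2}\bigr)^j\leq\lambda^2q^{-1/4}. \]
Hence $\Pr[G(B\cup\tau)=0]\leq\exp(-q^{1/4}/4)\leq\delta$, and $\tau$ is a term of $A$. But then $A(E_{x,z})=1$ whenever $x\supseteq\alpha$ and $z\supseteq\zeta$, contrary to the choice of $\alpha$ and $\zeta$.

(iii) Let $L:=\lceil\theta^{-w}\ln(1/\delta)\rceil$. The inclusion-minimal terms of $A$ contain no sunflower with $L$ members. Indeed, its kernel $\tau$ would have $\Pr[A(B\cup\tau)=0]\leq(1-\theta^w)^L\leq\delta$, and would be a smaller term. So by Theorem~\ref{thm:er}, for any set $W$ of size at most $w$ and any $j\in[w]$, at most $2^wj!L^j\leq q^{j/4}$ minimal terms have exactly $j$ elements outside $W$.

If (iii) fails for $x$, the minimal terms inside the graph of $x$ cover more than $w$ elements. Adding such terms one at a time, each contributing something new, we reach a union of some size $j$ with $w<j\leq2w\leq k$. At most $2^jq^{j/4}$ sets of size $j$ can arise in this way. By (\ref{eq:indep}), each lies in the graph of $x$ with probability at most $q^{-j}$. The sum over $j$ is at most $q^{-w/2}$.
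\qed\end{pf}

\begin{lem}
\label{lem:transfer}
Suppose $F_H$ has a circuit with at most $q^\ell$ gates, each an arbitrary monotone function of any number of arguments. Then there is $C\geq H$ with $\mu(C)=o(1)$ of the following form. It is a disjunction of at most $2^wq^\ell$ functions, each of which is one gate of the circuit applied to monotone functions of at most $w$ bits.
\end{lem}
\begin{pf}
Let inputs and constants be their own approximators. For each gate $v$ in turn, let $G_v$ be that gate applied to the approximators of its arguments, and let its approximator $A_v$ be given by Lemma~\ref{lem:approx}.

By (i) and monotonicity, except with probability $q^{\ell-w}$, every $A_v(B)$ is at most the true value of $v$ on $B$. So the approximator of the output accepts $B$ with probability at most $2/q<\theta^w$. It therefore has no terms, and is identically $0$.

Write $\gamma_v(z):=G_v(E_{x,z})$ and $\psi_v(z):=A_v(E_{x,z})$. By (ii), (iii) and Markov's inequality, we may fix $x$ so that every $\psi_v$ depends on at most $w$ bits and $\sum_v\mu(\gamma_v>\psi_v)\leq2q^{-4\ell}$. If $H(z)=1$ then $\gamma_v(z)>\psi_v(z)$ for some $v$. Otherwise, by induction, each $\psi_v(z)$ would be at least the true value of $v$ on $E_{x,z}$, which is false at the output.

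For each $v$, and each assignment $\zeta$ to the relevant bits of $\psi_v$ that makes it $0$, take $\gamma_v$ with those bits fixed to $\zeta$. Let $C$ be the disjunction of all these functions. Then $C\geq H$ and $\mu(C)\leq\theta^{-w}\cdot2q^{-4\ell}=o(1)$.
\qed\end{pf}

It remains to find functions $H$ for which no such $C$ exists. A \emph{junta} is a function of $O(1)$ variables. A \emph{$\Sigma_t$-circuit} has size $q^{O(1)}$ and consists of $t$ alternating layers of unbounded $\vee$ and $\wedge$, with $\vee$ on top, fed by juntas. The projections and the encoding in the next proof are adapted from \cite{HRST}.

\begin{lem}
\label{lem:sipser}
For each $t\geq1$ there is a suitable pair $(H,\mu)$, where $H$ is a monotone read-once formula with $t$ alternating layers and $\wedge$ on top, such that every $\Sigma_t$-circuit $C\geq H$ has $\mu(C)=1-o(1)$.
\end{lem}
\begin{pf}
\emph{The formula.} Let $r:=\lfloor q_0^{1/(6t)}\rfloor$ and $\theta:=r^{-2}$, so that $q=r^{O(1)}$. The variables of $H$ are at level $0$ and its root is at level $t$. The \emph{rare} value of a non-root node is the one that decides its parent, i.e.\ $0$ below $\wedge$ and $1$ below $\vee$. The other value is \emph{common}. A node at a level from $1$ to $t-1$ is rare precisely when all its children are common. Likewise $H=1$ precisely when all children of the root are common.

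Under $\mu$ each variable is rare with probability $\beta_0:=\theta$. For $j\leq t-2$, nodes at level $j+1$ have the least fan-in $b_j$ for which $\beta_{j+1}:=(1-\beta_j)^{b_j}\leq r^{-4}$. Thus they are rare with probability $\beta_{j+1}\geq r^{-4}/2$, and $b_j\beta_j=O(\log r)$. The root has fan-in $\lceil(\ln r)^2/\beta_{t-1}\rceil$. So $m\leq r^{5t}$ and $\mu(H)\leq r^{-\ln r}$, and the pair is suitable.

\emph{The projections.} We make random substitutions in stages $j=0,\ldots,t-1$. After stage $j$, each node at level $j$ is either fixed to a constant or \emph{live}, and each variable of $H$ is a constant or a copy of a live ancestor at level $j$. Different nodes at level $j$ are treated independently. If the live nodes are then made rare independently with probability $\theta$, the variables have distribution $\mu$ overall. At stage $0$ all variables are live.

To pass to stage $j+1$, take a node $u$ at level $j+1$. Let $a$ be the probability that it is rare, given stage $j$. If $a=0$ or $a>r^{-3}$, fix its live children at random, each being rare with probability $\theta$. Otherwise choose a set $U$ of its live children, taking each with probability $\theta$ and conditioning on $U\neq\emptyset$. Make its other live children common, and do one of the following.
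\begin{enumerate}[(1)]
\item With probability $a/r$, make $U$ common. Then $u$ is fixed and rare.
\item With probability $\gamma:=a(1-1/r)/\theta\leq1/r$, \emph{star} the members of $U$. They become copies of $u$, which is live.
\item Otherwise make $U$ rare. Then $u$ is fixed and common.
\end{enumerate}
Since $a/r+\gamma\theta=a$, the overall distribution is preserved.

\emph{The formula survives.} Let $\eta_j$ be the probability that a node at level $j$ is fixed and rare after stage $j$. We claim $\eta_j\leq3\beta_j/r$, which is clear for $j=0$. For a child $v$ of $u$, let $\theta_v\in\{0,\theta,1\}$ be the probability that it is rare given stage $j$. Then $a=\prod_v(1-\theta_v)$, while $\mathbb E\theta_v=\beta_j$ and $\mathbb E\theta_v^2\leq\eta_j+\theta\beta_j\leq4\beta_j/r$. Hence $\mathbb Ea=\beta_{j+1}$ and
\[ \mathbb Ea^2\leq\bigl((1-\beta_j)^2+4\beta_j/r\bigr)^{b_j}\leq2\beta_{j+1}^2. \]
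It follows that $\eta_{j+1}\leq r^3\,\mathbb Ea^2+\mathbb Ea/r\leq3\beta_{j+1}/r$, as claimed. So with probability $1-O((\ln r)^2/r)$, no child of the root is fixed and rare at the end.

\emph{The circuit collapses.} Consider a DNF of constant width $f$ in the live nodes at level $j$. We show that, for any constant $D$, the next stage makes it depend on at most $2^{fD}$ live nodes, except with probability $(2\cdot4^f/r)^D$. Condition on the choices below the nodes with $a=0$ or $a>r^{-3}$. The remaining outcome $\rho$ marks each other live node at level $j$ as rare, common or starred.

Evaluate the DNF in rounds. In each round take the first term with no false literal. Stop if there is none, or if it has no starred variable. Otherwise query the parents of its starred variables, which gives values to all stars below those parents. It is enough to bound the probability that some sequence of answers lasts for $D$ rounds.

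Given such a $\rho$, fix such a sequence and define $\rho'$ as follows. Below each parent queried in the first $D$ rounds, give the starred variables of that round's term the values that the term requires. If one of these values is rare, make the other stars below that parent rare too. If not, leave them starred.

Below each such parent the outcome becomes at least $r/2$ times as likely. Indeed, a proper nonempty subset of $U$ is at least $(1-\theta)/\theta$ times as likely to be chosen as $U$. A move from case (2) to case (3) gains a factor $(1-a/r-\gamma)/\gamma\geq r/2$, and does not enlarge $U$. Finally, any particular $U$ has probability at most $2\theta a$, so a move from case (2) to case (1) gains at least $(a/r)/(2\gamma\theta a)\geq r/2$.

We can recover $\rho$ from $\rho'$ and $2f$ bits per round. These bits say which variables of the round's term were starred and what the answers were. Suppose the earlier rounds have been decoded. In $\rho'$, reset the children of the parents queried in those rounds to the values they received in the evaluation. The term of the present round is then the first with no false literal. Below each parent that it queries, $U$ consists of the named variables together with the children that are rare or starred in $\rho'$. So the map $\rho\mapsto\rho'$ is at most $4^{fD}$-to-one, and the bound follows.

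A bottom gate of $C$ is a DNF of constant width or the negation of one. Taking $D$ large, with probability $1-o(1)$ a stage turns all these gates into juntas and so removes a layer. After the last stage $C$ is a disjunction of juntas. With probability $1-o(1)$, making all live nodes common then satisfies $H$, and hence one of these juntas. That junta accepts a random completion with probability $1-O(\theta)$. Thus $\mu(C)=1-o(1)$.
\qed\end{pf}

\begin{lem}
\label{lem:formula}
There is a suitable pair $(H,\mu)$, where $H$ has monotone circuits of size polynomial in $m$, such that every monotone formula $C\geq H$ of size $q^{O(1)}$ has $\mu(C)=1-o(1)$.
\end{lem}
\begin{pf}
Let $r:=\lfloor\sqrt{q_0}\rfloor$ and $L:=\lceil\log^2r\rceil$. Let $H$ be the conjunction of $L$ disjoint copies of $\xi_r$ from Theorem~\ref{thm:ross}, and let $\mu$ be uniform. Comparison with the constants shows that $\Pr[\xi_r=1]=\frac12\pm r^{-\epsilon}$, so the pair is suitable. The theorem then also gives $\Pr[C'=1\mid\xi_r=1]\leq\Pr[C'=1]+O(r^{-\epsilon})$ for monotone formulae $C'$ of polynomial size. Apply this to the restrictions of $C$ to one copy at a time. We get $1=\Pr[C=1\mid H=1]\leq\mu(C)+O(Lr^{-\epsilon})$.
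\qed\end{pf}

\subsection{Upper bounds}

Two simple constructions connect these bounds with our classes.

\begin{lem}
\label{lem:gate}
Let $t\geq1$ be an integer. A $\W[t]$-gate of size $s=q^{O(1)}$ and constant parameter $k'$ can be replaced by $O(s^7)$ binary $\wedge$ and $\vee$ gates followed by one monotone $\Sigma_t$-circuit.
\end{lem}
\begin{pf}
Order the internal variables. An assignment of weight $k'$ divides them into at most $2k'+1$ intervals on which it is constant.

Let $t\geq2$. For each bottom connective, interval and truth value, precompute that connective over those of its leaves whose variables lie in the interval, with the variables given that value. Under any assignment of weight $k'$, each bottom connective is a monotone junta of precomputed bits. The disjunction over all such assignments is a $\Sigma_t$-circuit.

Let $t=1$. For each triple of intervals and truth values, precompute the conjunction of the clauses whose three variables lie in the respective intervals, with the variables given those values. Under any assignment of weight $k'$, the whole formula is a conjunction of at most $(2k'+1)^3$ precomputed bits.
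\qed\end{pf}

\begin{lem}
\label{lem:member}
For $H$ as in Lemma~\ref{lem:sipser}, $F_H$ is a single $\W[t+1]$-gate. For $H$ as in Lemma~\ref{lem:formula}, it is a single $\W[\PP]$-gate. The parameter is $k$, and the size is at most $kq^{c_0}$ for an absolute constant $c_0$.
\end{lem}
\begin{pf}
Take $k$ blocks of internal variables, each a copy of $\mathcal P$. At weight $k$, the block clauses force a choice of some $x\in\cX$. Let $D_{a,u}$ be the disjunction, over $i\in[k]$, of the variables $P$ of block $i$ with $P(a)\neq u_i$. Then
\[ E(a,x(a))=\bigwedge_{u\in\Sigma}\bigl(E(a,u)\vee D_{a,u}\bigr)=\bigvee_{u\in\Sigma}\bigl(E(a,u)\wedge\neg D_{a,u}\bigr). \]
Substitute one of these expressions for variable $a$ of $H$, and conjoin the block clauses. In the first case, use the expression whose outer connective matches the bottom layer of $H$, so that only one layer is added.
\qed\end{pf}

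\begin{pf*}{Proof of Theorem~\ref{thm:mono}.}
The inclusions are clear. Take $H$ from Lemma~\ref{lem:sipser}, pad each $F_H$ to $N=q^2$ bits, and complete these functions to a family by using $0$ for all other pairs $(N,k)$. By Lemma~\ref{lem:member} the family is in $\mW[t+1]$.

Suppose it is in $\mW[t]$ with exponent $c$, and fix $\ell>14c$. By Lemma~\ref{lem:gate}, $F_H$ has a circuit with at most $q^\ell$ gates, each a monotone $\Sigma_t$-circuit. The function $C$ from Lemma~\ref{lem:transfer} is then a $\Sigma_t$-circuit, contrary to Lemma~\ref{lem:sipser}.

A $\W[\SAT]$-gate of size $q^{O(1)}$ and constant parameter is a monotone formula of size $q^{O(1)}$, namely a disjunction over the assignments of that weight. So the same argument, with Lemma~\ref{lem:formula}, separates $\mW[\SAT]$ from $\mW[\PP]$.

Finally, for $t=1$ the gate of Lemma~\ref{lem:member} is a CNF whose clauses are positive and all contain internal variables. Form a clique on the internal variables and add a vertex for each clause. Join this vertex to the variables of its clause, and to all variables if the clause has an input bit equal to $1$. In a dominating set, a clause vertex can be exchanged for a neighbour. So the graph has a dominating set of size $k$ precisely when $F_H=1$. Each entry of its adjacency matrix is a constant or an input bit, and hence Dominating Set is not in $\mW[1]$.
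\qed\end{pf*}

We end with two questions. Is there an analogue of Theorem~\ref{thm:main} for $\W[2]$ versus $\W[3]$, in a system whose lines are DNFs? And does Corollary~\ref{cor:embed} hold for every encoding of the weight that has fpt size?

\end{document}
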